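# Two's Company, Three's a Tower: The Rank of Cross-Domain Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-domain transform is a matrix $W$ trained so that $x^TWy$ is large when a source point $x$ and a target point $y$ share a category, and small otherwise. With $k$ categories, the pattern it must reproduce has rank at most $k$. We ask how large the rank of $W$ itself must be, given that some transform of operator norm at most one succeeds with margin $\gamma$. For two categories, rank one suffices. For any $k$, we prove a bound that is independent of the number of points and of both feature dimensions. This bound is a tower of exponentials, and we show that the tower is necessary: for every $k\ge3$ and all small $\gamma$, the worst-case rank is a tower of twos of height $1/(2\gamma)+\log^*k+O(1)$. The lower bound holds even when the two domains coincide and the identity achieves the margin. The same height governs the Frobenius and trace-norm regularizers.

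## 1. Introduction

The ARC-t method of Kulis, Saenko and Darrell [13] compares images from two domains through a learned similarity $x^TWy$. Training pushes every same-category pair above one threshold and every different-category pair below another, while penalizing the singular values of $W$. The authors use the Frobenius norm, and propose the trace norm as a future route to low-rank transforms.

This raises a basic question: *if some transform meets these constraints, does one of low rank meet them too?* There is good reason to expect so. The constraints see each point only through its label, and $k$ scores are enough to identify one of $k$ labels. One might therefore guess that the rank needed is about $k$, or at worst polynomial in $k$ and the inverse margin.

In this paper, we show that the rank is bounded, but far above this guess. Let $R(k,\gamma)$ be the rank needed in the worst case to score all same-category pairs above all different-category pairs. Here the data lie in the unit ball, and some transform of operator norm at most one, such as a rotation, is assumed to succeed with margin $\gamma$. Write $\log^*t$ for the height of the smallest tower of twos that is at least $t$. Then $R(2,\gamma)=1$, whereas for all $k\ge3$ and all $\gamma$ below an absolute constant,

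$$\log^* R(k,\gamma)=\frac1{2\gamma}+\log^*k+O(1). \tag{1}$$

The $O(1)$ term is bounded by an absolute constant. Roughly, each increase of $1/\gamma$ by two costs one more exponential.

The upper bound comes from a dimension reduction theorem for categories. It preserves the range of similarities between every two categories, however many points they contain. The lower bound applies to all matrices, of any norm and with any threshold.

Section 2 reviews earlier bounds. Section 3 develops the two halves of (1), and Section 4 draws consequences for regularization and random projection.

## 2. Related Work

Saenko et al. [15] introduced transform learning for visual domain adaptation with symmetric positive definite matrices. Kulis et al. [13] extended it to asymmetric matrices. Their kernelization theorem reduces the problem on $n_A$ source and $n_B$ target points to an $n_A\times n_B$ matrix, so it bounds the rank by $\min(n_A,n_B)$. Cao, Guo and Ying [7] study how the choice of matrix norm affects generalization in similarity learning. Our concern is how large the norm must be to fit the data at all.

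The closest rank bounds come from the Johnson–Lindenstrauss lemma [12]. For $n$ points and margin $\gamma$, it gives rank $O(\gamma^{-2}\log n)$ [2, 6]. Jain [11] recently obtained dimension $O(\gamma^{-2}\log(2+\gamma^2n))$ with a linear map, matching the lower bounds for general point sets [1, 14]. Bangachev et al. [5] nearly preserve the margin in dimension $O(\gamma^{-2}\log\min(n_A,n_B))$ when points may be re-embedded freely. All of these bounds grow with the number of points. Bandeira, Mixon and Recht [4] study random projections that keep convex classes disjoint, with bounds in terms of Gaussian width. To our knowledge, neither the finiteness of $R(k,\gamma)$ for $k\geq 3$ nor a superpolynomial lower bound was known.

Two ideas in our proofs have classical sources. Splitting a spectrum into three ranges and iterating an energy increment comes from regularity lemmas, particularly in Szegedy's spectral form [16]. Gowers [9] first showed that towers are necessary for graph regularity. Our lower bound passes a trace through a sequence of ever larger spaces, an idea inspired by Enflo's counterexample to the approximation problem [8].

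## 3. The Rank of Cross-Domain Transforms

An *instance* consists of finite sets $\mathcal A\subset\mathbb R^{d_A}$ and $\mathcal B\subset\mathbb R^{d_B}$ of labeled points of norm at most one. There are at least two categories, and each occurs in both domains. Put $s(x,y)=1$ if $x$ and $y$ have the same label, and $s(x,y)=-1$ otherwise.

We write $|x|$ for the Euclidean norm and $\|W\|$ for the operator norm. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, so that $\log^*t=\min\{j:t\le\mathrm{tow}(j)\}$. Logarithms are in base two.

### 3.1. Background: Class-Based Constraints

The losses of [13] vanish when $x^TWy\ge\ell$ on same-category pairs and $x^TWy\le u$ on the others, where $\ell>u$ are parameters. Accordingly, define the *margin*

$$\mathrm{mar}(W)=\frac12\Big(\min_{s(x,y)=1}x^TWy-\max_{s(x,y)=-1}x^TWy\Big).$$

We say that $W$ *separates* if $\mathrm{mar}(W)>0$. An instance is *$\gamma$-adaptable* if $\mathrm{mar}(W)\ge\gamma$ for some $W$ with $\|W\|\le1$. Finally, $R(k,\gamma)$ is the supremum of the least rank of a separating matrix, over all $\gamma$-adaptable instances with at most $k$ categories.

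These definitions cover every kernel with $\kappa(x,x)\le1$, by working in the span of the feature vectors. The matrix $L$ in the kernelized problem of [13] has the same nonzero singular values as $W$.

The case of two categories is simple. All proofs are in Appendix A.

**Proposition 3.1.** *Every $\gamma$-adaptable instance with two categories has a rank-one transform $W'$ with $\|W'\|\le1$ and $\mathrm{mar}(W')\ge\gamma^2$.*

### 3.2. Three or More Categories

#### 3.2.1 Compression Analysis

The useful feature of class-based constraints is that they hold on product sets, and so survive averaging within a category. A *block* $(U,V,\beta)$ consists of finite subsets $U,V$ of a Euclidean unit ball and a number $\beta$ such that $x\cdot y\ge\beta$ for all $x\in U$ and $y\in V$.

Fix $q$ blocks in a common space. Take finitely many pairs $(x_t,y_t)$, each assigned to a block that contains it, and let $\beta_t$ be the bound of that block. For weights $\lambda_t\ge0$ summing to one, set

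$$\bar\beta=\sum_t\lambda_t\beta_t,\qquad \phi(\Pi)=\sum_t\lambda_tx_t^T\Pi y_t,\qquad \Sigma=\sum_t\lambda_t(x_tx_t^T+y_ty_t^T).$$

Let $P_d$ project onto the first $d$ vectors of an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. If $d$ exceeds the dimension, put $P_d=I$. Let $f(d)=\mathrm{tr}(P_d\Sigma)$, so that $f(d)\le2$.

Our first result says that if two such projections both violate the constraints on average, a definite amount of energy lies between them.

**Lemma 3.2.** *Let $1\le d\le d'$, let $0<\delta\le1/2$, and put $K=q(3/\delta)^{2d+1}$. If $\phi(P_d)$ and $\phi(P_{d'})$ are both at most $\bar\beta-\varepsilon$, then*

$$f(d')-f(d)\ge4\varepsilon-8f(d')\,(\delta^2+K/d').$$

The total energy is at most $2$, so there is room for only about $1/(2\varepsilon)$ such steps. Each step exponentiates the dimension. A minimax argument then gives the following.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Consider an instance with $k$ categories and a matrix $W$ with $\|W\|\le1$. Let $I_{ab}$ be the smallest interval containing $x^TWy$ for all $x$ of category $a$ and $y$ of category $b$. For every $\varepsilon\in(0,1]$ there is a matrix $W'$ with $\|W'\|\le1$ and*

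$$\log^*\mathrm{rank}(W')\le\frac1{2\varepsilon}+\log^*k+C$$

*such that $x^TW'y$ is within $\varepsilon$ of $I_{ab}$ for all $a,b$ and all such $x,y$. In particular, $\mathrm{mar}(W')\ge\mathrm{mar}(W)-\varepsilon$. If $W$ is symmetric positive semidefinite, $W'$ can be chosen so as well.*

#### 3.2.2 Construction of Hard Instances

We build configurations in which the identity handles every pair with room to spare, except for a matching of pairs that sit exactly on the threshold. A linear dependence prevents any transform from resolving all of the matched pairs at once.

Call a family of labeled pairs $(x_t^+,x_t^-)$, with signs $s_t=s(x_t^+,x_t^-)$, *balanced* if $\sum_ts_t=0$ and $\sum_ts_tx_t^+(x_t^-)^T$ is antisymmetric. For a balanced family, every matrix $W$ and every number $\theta'$ satisfy

$$\sum_ts_t\big((x_t^+)^TWx_t^-+(x_t^-)^TWx_t^+-2\theta'\big)=0. \tag{2}$$

For $\mu>0$, an *$(N,\mu,\rho)$-tie* is a family of $N$ labeled pairs of vectors, each of squared norm at most $\rho$, with three properties.

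- **(a)** For some threshold $\theta$, we have $x_t^+\cdot x_t^-=\theta$ for all $t$. Every other pair $x,y$ of the $2N$ vectors, including $x=y$, satisfies $s(x,y)(x\cdot y-\theta)\ge\mu$.
- **(b)** The family is balanced.
- **(c)** Some subspace $F\subset\mathbb R^N$ contains the rows of the matrices $[x_1^+\cdots x_N^+]$ and $[s_1x_1^-\cdots s_Nx_N^-]$, and all diagonal entries of its orthogonal projector are at most $N^{-1/4}$.

Let $N_*$ be a sufficiently large absolute constant. We first need ties to start from.

**Lemma 3.4.** *There is an absolute constant $C_1$ such that, for every $k\ge3$, some $(N,\mu,\rho)$-tie with at most $k$ categories has $N\ge\max(N_*,k/12)$ and $\rho/\mu\le C_1$.*

The main step gives each matched pair a new feature that breaks its tie. It then adds noise that restores the tie in exponentially many nearly orthogonal ways. The feature and the noise each cost about $\mu$ in squared norm, which explains the factor $2$ in (1).

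**Lemma 3.5.** *Given an $(N,\mu,\rho)$-tie with $N\ge N_*$, put $\eta=N^{-1/4}$ and $J=2^{\lceil N^{1/3}\rceil}$. There is an $(N',\mu',\rho')$-tie on the same categories with*

$$N'=2JN,\qquad \mu'=(1-4\eta)\mu,\qquad \rho'=\rho+2(1+\eta)\mu,$$

*whose pairs split into $2J$ balanced groups.*

At the end, we break the ties in a way that only a high-rank transform can use.

**Lemma 3.6.** *In the setting of Lemma 3.5, there is a labeled set $\mathcal A$ on the same categories, with between $N'$ and $2N'5^{N'}$ points, each of squared norm at most $\rho'+2\mu'$. With $\mathcal B=\mathcal A$, the identity has margin at least $(1-5\eta)\mu'$, and every separating matrix has rank greater than $J/\sqrt N$.*

Iterating Lemma 3.5 and comparing with Theorem 3.3 yields our main result.

**Theorem 3.7.** *There are absolute constants $C,\gamma_0>0$ such that, for all $k\ge3$ and $0<\gamma\le\gamma_0$,*

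$$\Big|\log^*R(k,\gamma)-\frac1{2\gamma}-\log^*k\Big|\le C.$$

*The lower bound is attained by instances with $\mathcal A=\mathcal B$ and $\mathrm{mar}(I)\ge\gamma$.*

## 4. Consequences

**Regularizers:** For $p\ge1$, consider the least value of $\sum_j\sigma_j(W)^p$ subject to $\mathrm{mar}(W)\ge1$, where the $\sigma_j$ are singular values. Let $V_p(k,\gamma)$ be its supremum over $\gamma$-adaptable instances with at most $k$ categories. The case $p=2$ is ARC-t with hard constraints and the best thresholds with $\ell-u=2$. The case $p=1$ is the trace-norm variant proposed in [13].

**Corollary 4.1.** *We have $V_p(2,\gamma)\le\gamma^{-2p}$. For $k\ge3$ and $\gamma\le\gamma_0$,*

$$\log^*V_p(k,\gamma)=\frac1{2\gamma}+\log^*k+O_p(1).$$

*Deleting the singular values below $1$ from a minimizer leaves a separating matrix of rank at most $V_p(k,\gamma)$.*

Thus either convex program, followed by truncation, attains the optimal tower height. The same constraints can be met with operator norm at most $1/\gamma$.

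**Random Projection:** The bound $O(\gamma^{-2}\log n)$ ignores the labels. The next result locates the margin at which having only three labels begins to help substantially, up to an additive constant in $1/\gamma$.

**Corollary 4.2.** *There is an absolute constant $C$ such that the following hold for three categories and $n$ points per domain.*

1. *For infinitely many $n$, some $\gamma$-adaptable instance with $1/\gamma\le2\log^*n+C$ requires rank at least $(\log n)^{1-o(1)}$.*
2. *If $j\geq 1$ and $1/\gamma\le2\log^*n-2j-C$, every $\gamma$-adaptable instance has a separating matrix of rank below the $j$-fold iterated logarithm of $n$.*

**Scope:** These are worst-case results, and we have not optimized $C$ or $\gamma_0$. The hard instances use the linear kernel. We make no lower-bound claim for the Gaussian kernel used in the experiments of [13].

The tower is the cost of placing *all* pairs correctly around one threshold. If a fraction $\alpha$ of pairs may fail, random projection gives rank $O(\gamma^{-2}\log(2/\alpha))$ [2]. Classification alone is also cheap. Given a separating $W$ and one source point $x_c$ per category, the largest of the $k$ scores $x_c^TWy$ identifies the label of $y$. This distinguishes pairwise constraints sharply from constraints on classifier scores, such as those of Hoffman et al. [10].

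## 5. Conclusion

We determined, up to an additive constant in the tower height, the rank that class-based constraints can demand of a cross-domain transform. It is bounded in terms of the margin and the number of categories alone. It equals one for two categories, and is a tower of height about $1/(2\gamma)$ for three. Frobenius and trace-norm regularization have the same worst-case height, even in the absence of any domain shift.

## A. Appendix: Proofs

Besides the minimax theorem, we use two standard facts (see, e.g., [3]). The unit sphere of $\mathbb R^d$ has a $\delta$-net of at most $(1+2/\delta)^d$ points. A uniformly random unit vector $z\in\mathbb R^d$ satisfies $\Pr(|z\cdot v|>\eta)\le2e^{-d\eta^2/2}$ whenever $|v|\le1$.

**Proof of Proposition 3.1:** Let $\|W\|\le1$ and $\mathrm{mar}(W)\ge\gamma$. Choose $x_c\in\mathcal A$ and $y_c\in\mathcal B$ of category $c$, for $c=1,2$. Both $x^TW(y_1-y_2)$ and $(x_1-x_2)^TWy$ are at least $2\gamma$ on category 1 and at most $-2\gamma$ on category 2. Hence $W'=\frac14W(y_1-y_2)(x_1-x_2)^TW$ has the stated properties. ∎

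**Proof of Lemma 3.2:** Write $P=P_d$, $Q=P_{d'}-P_d$, $Z=I-P_{d'}$ and $L=f(d')$. Define

$$a_t=\sqrt{\lambda_t}\,x_t,\quad b_t=\sqrt{\lambda_t}\,y_t,\quad w_t=\sqrt{\lambda_t\max(\beta_t,0)},\quad h_t=(w_t,Pa_t,Pb_t).$$

*Cells.* The $h_t$ lie in a space of dimension at most $2d+1$. Assign each direction $h_t/|h_t|$ to a nearest point of a $\delta$-net of its sphere, and assign zero vectors arbitrarily. Group the indices by block and net point. This gives at most $K$ cells.

On each cell $D$, choose a nonnegative unit vector $(\alpha_t)_{t\in D}$ such that $|h_t|=\alpha_tr_D$, where $r_D^2=\sum_{t\in D}|h_t|^2$. For any sequence $g_t$ of scalars or vectors, put

$$g_D=\sum_{t\in D}\alpha_tg_t,\qquad g_t'=g_t-\alpha_tg_D.$$

This is an orthogonal decomposition, so any two sequences satisfy

$$\sum_{t\in D}g_t\cdot\tilde g_t=g_D\cdot\tilde g_D+\sum_{t\in D}g_t'\cdot\tilde g_t'. \tag{3}$$

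Let $\beta$ be the bound of the block of $D$. Since the block inequality holds for all cross pairs,

$$a_D\cdot b_D\ge\beta\Big(\sum_{t\in D}\alpha_t\sqrt{\lambda_t}\Big)^2.$$

If $\beta\ge0$, the right side equals $w_D^2=\beta\sum_{t\in D}\lambda_t-\sum_{t\in D}(w_t')^2$. If $\beta<0$, it is at least $\beta\sum_{t\in D}\lambda_t$ by Cauchy–Schwarz, and $w$ vanishes on $D$. Therefore

$$\sum_Da_D\cdot b_D\ge\bar\beta-\sum_t(w_t')^2,\qquad w_D^2\le\tfrac12\big(|a_D|^2+|b_D|^2\big). \tag{4}$$

*Error terms.* Let $E=\sum_t|h_t'|^2$ and $H=\sum_D(|Za_D|^2+|Zb_D|^2)$. Since $\alpha$ is a unit vector on each cell, $|Za_D|^2$ and $|Zb_D|^2$ are at most $\|Z\Sigma Z\|\le L/d'$. Thus $H\le2KL/d'$.

The vector $h_D$ minimizes $\sum_{t\in D}|h_t-\alpha_tv|^2$ over $v$. Taking $v$ to be $r_D$ times the net point of $D$ shows that

$$E\le\delta^2\sum_t|h_t|^2\le\delta^2\Big(L+\sum_tw_t^2\Big).$$

By (3), $\sum_D(|a_D|^2+|b_D|^2)\le L+H$. Then (3) and (4) give $\sum_tw_t^2\le(L+H)/2+E$. As $\delta^2\le1/4$, it follows that $E\le2\delta^2L+H/6$. Hence

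$$\Delta:=E+H/2\le2L(\delta^2+K/d').$$

*The middle range.* Let $S=\sum_Da_D^TQb_D$ and $S'=\sum_t(a_t')^TQb_t'$, so that $S+S'=\phi(Q)$ by (3). We also have

$$\sum_Da_D^TPb_D\le\phi(P)+\tfrac12\sum_t\big(|Pa_t'|^2+|Pb_t'|^2\big),\qquad \sum_Da_D^TZb_D\le H/2.$$

Subtracting these from (4) gives $S\ge\bar\beta-\phi(P)-\Delta$. The two hypotheses now yield

$$S\ge\varepsilon-\Delta,\qquad -S'=S-\phi(Q)\ge\bar\beta-\phi(P_{d'})-\Delta\ge\varepsilon-\Delta.$$

Applying (3) once more,

$$f(d')-f(d)=\sum_D\big(|Qa_D|^2+|Qb_D|^2\big)+\sum_t\big(|Qa_t'|^2+|Qb_t'|^2\big)\ge2S-2S'\ge4\varepsilon-4\Delta.$$

This proves the lemma. ∎

**Proof of Theorem 3.3:** Factor $W=W_1^TW_2$ with $\|W_1\|,\|W_2\|\le1$, taking $W_1=W_2=W^{1/2}$ in the semidefinite case. Let $\mathcal A_a$ and $\mathcal B_b$ denote the points of categories $a$ and $b$. Use the $q=2k^2$ blocks

$$(W_1\mathcal A_a,\ W_2\mathcal B_b,\ \min I_{ab})\qquad\text{and}\qquad(W_1\mathcal A_a,\ -W_2\mathcal B_b,\ -\max I_{ab}).$$

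Put $\varepsilon'=\varepsilon/(1+\varepsilon)$ and $m=\lceil1/(2\varepsilon')\rceil+8$, and define

$$d_0=q,\qquad d_j=4^jq\,(3\cdot2^j)^{2d_{j-1}+1}.$$

Fix weights on the pairs of all blocks, and suppose that $\phi(P_{d_j})\le\bar\beta-\varepsilon'$ for all $j\le m$. Lemma 3.2 with $\delta=2^{-j}$ gives

$$f(d_j)\ge f(d_{j-1})+4\varepsilon'-16\cdot4^{-j}f(d_j).$$

We claim that $f(d_j)\ge4\varepsilon'\big(j-16\sum_{i\le j}i4^{-i}\big)$. This is immediate if $f(d_j)\ge4\varepsilon'j$. Otherwise it follows from the claim for $j-1$, on using $f(d_j)<4\varepsilon'j$ in the last term above. Since $16\sum_{i\geq1}i4^{-i}=64/9<8$, we get $f(d_m)>2$, a contradiction.

So for every choice of weights, the compact convex set $\{\Pi:0\preceq\Pi\preceq I,\ \mathrm{tr}\,\Pi\le d_m\}$ contains a matrix with $\phi(\Pi)\ge\bar\beta-\varepsilon'$. By the minimax theorem, a single $\Pi$ in this set satisfies $x^T\Pi y\ge\beta-\varepsilon'$ on every pair of every block.

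Obtain $\Pi'$ by deleting the eigenvalues of $\Pi$ below $\varepsilon^2/2$. This changes each value by at most $\varepsilon^2/2\le\varepsilon-\varepsilon'$. Hence $W'=W_1^T\Pi'W_2$ satisfies the required inequalities, has norm at most one, and has rank at most $2d_m/\varepsilon^2\le8d_m^3$.

It remains to bound $d_m$. Since $d_{j-1}\ge\max(j,q)$, we have $\log d_j\le12d_{j-1}^2$. The numbers $n_j=48d_j^2$ therefore satisfy $n_j\le2^{n_{j-1}}$. Thus

$$\log^*(8d_m^3)\le m+\log^*(48q^2)+O(1)\le\frac1{2\varepsilon}+\log^*k+O(1).\qquad∎$$

**Choice of $N_*$:** We fix $N_*$ so that, for all $N\ge N_*$, with $\eta=N^{-1/4}$ and $J=2^{\lceil N^{1/3}\rceil}$,

$$\eta\le\tfrac1{100},\qquad J\ge N^{3/2},\qquad J^{1/4}\ge2^{N^{1/4}},\qquad 2J^2N^2e^{-\sqrt N/4}<1. \tag{5}$$

**Proof of Lemma 3.4:** *Case $k\ge12N_*$.* Let $n$ be the largest even integer with $3n^3/2\le k$, so that $N=n^3\ge k/12$. For $t=(a,b,c)\in\{1,\dots,n\}^3$, put

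$$x_t^\pm=\sqrt3\,(e_a\oplus e_b\oplus e_c)\oplus(\pm1),\qquad s_t=(-1)^{a+b+c}.$$

Give the pair one new category if $s_t=1$, and two new categories otherwise. Matched pairs have inner product $8$, squared norms equal $10$, and all other inner products are at most $7$. So (a) holds with $\theta=8$, $\mu=1$ and $\rho=10$.

Any function of at most two of $a,b,c$ sums to zero against $s_t$, which gives (b). Let $F_0$ be spanned by the functions of a single index, and let $sF_0$ consist of their products with $s_t$. These two spaces are orthogonal, and by symmetry each projector has constant diagonal $(3n-2)/n^3$. Thus $F=F_0+sF_0$ has projector diagonal at most $6/n^2\le N^{-1/4}$, which gives (c).

*Case $k<12N_*$.* It suffices to construct one tie with three categories and $N\ge N_*$, since its ratio $\rho/\mu$ is then an absolute constant.

We start in the plane. Category $i\in\{0,1,2\}$ has two inner points, at radius $(\cos30^\circ)^{-1/2}$ and angles $120^\circ i\pm15^\circ$. It has two outer points, at radius $(\cos80^\circ)^{-1/2}$ and angles $120^\circ i\pm20^\circ$. Match the two inner points of each category, and match the outer points that are $80^\circ$ apart. Ordering each pair counterclockwise gives six pairs $(p_t^+,p_t^-)$, three of each sign, all with inner product $1$. All other inner products within a category, including squared norms, exceed $1.15$. All others across categories are below $0.23$.

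Next we split each pair into many pairs in $\mathbb R^3$. Choose planar vectors $a_t^\pm$ with

$$a_t^+\cdot a_t^-=0,\qquad a_t^+\cdot p_t^-=a_t^-\cdot p_t^+=1,$$

by rescaling a generic orthonormal basis. Make these choices compatibly with rotation by $120^\circ$. For $j=1,\dots,N_*$, let $\omega_j=\pi(2j-1)/(2N_*)$ and $\zeta_j=\sqrt2\cos\omega_j$. The $\zeta_j$ are distinct and have mean square one. For small $c>0$, define the following $N=6N_*$ pairs, with labels inherited from $p_t^\pm$:

$$\begin{aligned}x_{t,j}^+&=p_t^++\tfrac12s_tc^2(\zeta_j^2-2\zeta_j-1)\,a_t^++c(1+\zeta_j)\,e_3,\\ x_{t,j}^-&=p_t^-+\tfrac12s_tc^2(\zeta_j^2+2\zeta_j-1)\,a_t^-+s_tc(1-\zeta_j)\,e_3.\end{aligned}$$

Expanding gives

$$x_{t,j}^+\cdot x_{t,j'}^-=1+\tfrac12s_tc^2(\zeta_j-\zeta_{j'})^2.$$

All remaining inequalities stay strict when $c$ is small. So (a) holds with $\theta=1$ and some $\mu>0$.

The symmetric part of $\sum_{t,j}s_tx_{t,j}^+(x_{t,j}^-)^T$ commutes with the $120^\circ$ rotation about $e_3$. It therefore has the form $\mathrm{diag}(\alpha,\alpha,\alpha')$. Here $\alpha'=6c^2\sum_j(1-\zeta_j^2)=0$, and the trace is $\sum_{t,j}s_t=0$. This proves (b).

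For (c), let $F$ consist of the sequences that are, for each $t$, polynomials in $\zeta_j$ of degree at most two. For fixed $t$, an orthonormal basis is given by $1$, $\sqrt2\cos\omega_j$ and $\sqrt2\cos2\omega_j$, each divided by $\sqrt{N_*}$. The projector diagonal is thus at most $5/N_*\le N^{-1/4}$. ∎

**Proof of Lemma 3.5:** Let $\Pi$ project onto $G=F^\perp$, and put $g_t=\Pi e_t$. By (c) and the positive semidefiniteness of $I-\Pi$,

$$1-\eta\le|g_t|^2\le1,\qquad |g_t\cdot g_{t'}|\le\eta\ \ (t\ne t'),\qquad \dim G\ge N/2.$$

Let $O_0$ be the identity on $G$, and let $O_1,\dots,O_J$ be independent uniformly random orthogonal maps of $G$. Extend them by zero on $F$. By (5) and a union bound, we can fix them so that $|O_ig_t\cdot O_jg_{t'}|\le\eta$ for all $0\le i<j\le J$ and all $t,t'$.

Put $O_{-j}=-O_j$ for $j\geq1$, and $z_{j,t}=O_jg_t$ for $j\in\{\pm1,\dots,\pm J\}$. The new pairs, with inherited labels, are

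$$x_{j,t}^+=x_t^+\oplus\sqrt\mu\,(g_t+z_{j,t}),\qquad x_{j,t}^-=x_t^-\oplus s_t\sqrt\mu\,(g_t-z_{j,t}).$$

Their squared norms are at most $\rho'$.

*Property (a).* We keep the threshold $\theta$. Consider two vectors with indices $(j,t)$ and $(j',t')$.

- If $t\ne t'$, the new coordinates contribute four terms, each of size at most $\eta\mu$. The old slack was at least $\mu$, so at least $\mu'$ remains.
- If $t=t'$ and the superscripts agree, the labels agree and the old slack was at least $\mu$. The new contribution is $\mu(g_t\pm z_{j,t})\cdot(g_t\pm z_{j',t})$. This is at least $-2\eta\mu$, because $|z_{j,t}\cdot z_{j',t}|\le|g_t|^2$.
- If $t=t'$ and the superscripts differ, then
$$s_t(x_{j,t}^+\cdot x_{j',t}^--\theta)=\mu\,(g_t+z_{j,t})\cdot(g_t-z_{j',t}).$$
This is zero for $j=j'$. For $j\ne j'$, including $j'=-j$, we have $z_{j,t}\cdot z_{j',t}\le\eta$, so it is at least $\mu(1-4\eta)$.

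*Property (b).* Fix $j$, and view $\sum_tx_{j,t}^+(s_tx_{j,t}^-)^T$ as a $2\times2$ block matrix. The upper left block is antisymmetric by hypothesis. The off-diagonal blocks vanish, because (c) gives $\sum_tx_t^+g_t^T=0$ and $\sum_ts_tx_t^-g_t^T=0$. The lower right block is

$$\mu(I+O_j)\Pi(I-O_j)^T=\mu(O_j-O_j^T),$$

which is antisymmetric. Also $\sum_ts_t=0$. So each of the $2J$ groups with fixed $j$ is balanced, and hence so is their union.

*Property (c).* Let $F_1\subset\mathbb R^{N'}$ consist of the functions of $t$ alone. Let $F_2$ be the row space of the matrix $Z$ with columns $z_{j,t}$. All the required rows lie in $F_1+F_2$, and the two spaces are orthogonal because $z_{-j,t}=-z_{j,t}$.

The projector onto $F_1$ has diagonal $1/(2J)$. Since $ZZ^T=2J\Pi$, the projector onto $F_2$ is $Z^TZ/(2J)$, whose diagonal is at most $1/(2J)$. Finally, $1/J\le(2JN)^{-1/4}$ by (5). ∎

**Proof of Lemma 3.6:** Index the $N'$ pairs by $\tau$. Let $\Xi$ be a $\frac12$-net of the unit sphere of $\mathbb R^{N'}$ with at most $5^{N'}$ points, scaled by $2\eta$. Its convex hull contains the ball of radius $\eta$. Let $\mathcal A$ consist of the points

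$$x_\tau^+\oplus\sqrt{\mu'}\,(e_\tau+\xi),\qquad x_\tau^-\oplus s_\tau\sqrt{\mu'}\,(e_\tau+\xi)\qquad(\xi\in\Xi), \tag{6}$$

with inherited labels. The size and norm bounds are immediate. The product $(e_\tau+\xi)\cdot(e_{\tau'}+\xi')$ is within $5\eta$ of $1$ when $\tau=\tau'$, and within $5\eta$ of $0$ otherwise. Together with (a), this gives $\mathrm{mar}(I)\ge(1-5\eta)\mu'$.

Suppose that $W$ separates and has rank $r\le\eta^2J=J/\sqrt N$. For some $\theta'$, every pair satisfies $s(x,y)(x^TWy-\theta')>0$. By convexity in each argument, these strict inequalities extend to the points (6) with arbitrary $|\xi|\le\eta$.

The subspace

$$T=\{v\in\mathbb R^{N'}:W(0\oplus v)=W^T(0\oplus v)=0\}$$

has codimension at most $2r$. Therefore $\sum_\tau\mathrm{dist}(e_\tau,T)^2\le2r\le2J\eta^2$. It follows that in one of the $2J$ balanced groups, every $e_\tau$ is within $\eta$ of $T$.

For each $\tau$ in this group, choose $|\xi_\tau|\le\eta$ with $e_\tau+\xi_\tau\in T$. For the corresponding points (6), the new coordinates contribute nothing to the similarity. Writing $W_0$ for the upper left block of $W$, we obtain

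$$s_\tau\big((x_\tau^+)^TW_0x_\tau^--\theta'\big)>0,\qquad s_\tau\big((x_\tau^-)^TW_0x_\tau^+-\theta'\big)>0.$$

Summing over the group contradicts (2). ∎

**Proof of Theorem 3.7:** For the upper bound, apply Theorem 3.3 with $\varepsilon=\gamma/(1+\gamma)<\gamma$, for which $1/\varepsilon=1/\gamma+1$.

For the lower bound, start from the $(N_0,\mu_0,\rho_0)$-tie of Lemma 3.4 and apply Lemma 3.5 a total of $m\ge1$ times. Denote the successive parameters by $(N_i,\mu_i,\rho_i)$, and put $\eta_i=N_i^{-1/4}$. By (5), $\eta_0\le1/100$ and $\eta_{i+1}\le\eta_i/2$.

Apply Lemma 3.6 to the last step. On the resulting set, the identity has margin at least $\hat\mu=(1-5\eta_{m-1})\mu_m$, and squared norms are at most

$$\hat\rho=\rho_0+2\sum_{i<m}(1+\eta_i)\mu_i+2\mu_m.$$

For $i<m$ we have $\hat\mu\ge(1-8\eta_i-5\eta_i)\mu_i$, and hence $(1+\eta_i)\mu_i/\hat\mu\le1+17\eta_i$. Summing,

$$\hat\rho/\hat\mu\le2m+C_0,\qquad\text{where }C_0=2C_1+3.$$

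After scaling by $\hat\rho^{-1/2}$, the set lies in the unit ball and $\mathrm{mar}(I)\ge1/(2m+C_0)$.

By Lemma 3.6 and (5), every separating matrix has rank greater than $N_{m-1}$. Also by (5), $N_{i+1}^{1/4}\ge2^{N_i^{1/4}}$. Since $N_0\ge k/12$,

$$\log^*N_{m-1}\ge m-1+\log^*(N_0^{1/4})\ge m+\log^*k-O(1).$$

Taking $\gamma_0=1/(C_0+2)$ and $m=\lfloor(1/\gamma-C_0)/2\rfloor$ completes the proof. ∎

**Proof of Corollary 4.1:** The two-category bound follows by rescaling Proposition 3.1. If $\mathrm{mar}(W)\ge1$, deleting the singular values below $1$ changes each similarity by less than $1$. The result still separates, and its rank is at most $\sum_j\sigma_j(W)^p$. This proves the last assertion, and shows that $V_p\ge R$.

Conversely, Theorem 3.3 with $\varepsilon=\gamma/(1+\gamma)$ gives a matrix of norm at most one, margin at least $\gamma^2/2$ and rank at most $\mathrm{tow}(h)$, where $h=1/(2\gamma)+\log^*k+O(1)$. We may assume $2/\gamma^2\le\mathrm{tow}(h)$. Rescaling gives $V_p\le\mathrm{tow}(h)^{p+1}$, so $\log^*V_p\le h+O_p(1)$. ∎

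**Proof of Corollary 4.2:** The three-category instance built in $m$ steps has $N_m\le n\le2N_m5^{N_m}$ points. Thus $\log^*n\ge m$, and its margin is at least $1/(2\log^*n+C_0)$. By Lemma 3.6, it requires rank greater than $N_m/(2N_{m-1}^{3/2})$. Since $N_{m-1}\le(\log N_m)^3$ and $N_m=\Omega(\log n)$, the first part follows.

In the second part, for large enough $C$, Theorem 3.3 with $\varepsilon=\gamma/(1+\gamma)$ gives a separating matrix whose rank $r$ satisfies $\log^*r<\log^*n-j$. The right side is $\log^*$ of the $j$-fold iterated logarithm of $n$, which therefore exceeds $r$. ∎
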